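# The Price of Separate Factor Diffusion Models in Radio Map Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio map tensors can be completed with two diffusion models, one for an emitter's spatial loss field and one for its spectrum. Existing guarantees presume that the two models yield a nearly exact posterior sampler. This paper constructs bounded, nonnegative, independent factor priors for which no efficient black-box algorithm achieves this. The construction has $R\to\infty$ emitters, spatial entropy $H\ge R^2$, between $R$ and $H$ bands, and a grid of size polynomial in $R$. Order $H$ sensors suffice for exact posterior sampling, and also for an algorithm that calls a *joint* spatio-spectral model $R$ times. With separate models, the same sensors require $e^{\Omega(R)}$ calls, even if scores and their Jacobians are exact. For $N$ noiseless sensors and $Q$ calls with $\log R\ll\log Q\ll R$, recovery has a sharp threshold at $N\log Q=RH$. An algorithm for general bounded priors shows that the resulting sensor cost of polynomially many calls is the worst possible, up to polylogarithmic factors.

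## I. Introduction

Radio map estimation (RME) reconstructs signal strength over space and frequency from a few sensors. A widely used model writes the map as a sum over $R$ emitters, each contributing a spatial loss field (SLF) times a power spectral density (PSD). A prior can then be learned for one emitter and reused for any number of them [2].

Xu, Shrestha and Fu [1] combined this model with diffusion models (DMs). Their `FactorDPS` algorithm uses one DM for SLFs and another for PSDs, and couples them only at inference. Similar designs appear in other blind inverse problems [3]. Building on [4], they bound the number of sensors through the covering number of all $R$ emitters. For SLFs of entropy $H$ and $K$ bands, its logarithm is of order $R(H+K)$, up to logarithmic factors.

**Challenges.** The guarantees in [1] apply to a sampler within total variation (TV) distance $\varepsilon_{\rm TV}$ of the posterior. Three questions arise.

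First, can $\varepsilon_{\rm TV}$ be made small? This is left open for `FactorDPS` in [1, Remark 3].

Second, is anything lost by keeping the two DMs separate? For independent factors, they describe the prior exactly.

Third, is the factor $R$ in the sensor count necessary, given that each sensor reports $K$ numbers?

**Contributions.** We answer these questions for algorithms that access a DM through its score.

▶ *Separation of joint and factor models.* For the priors of Section III, a joint DM recovers the map from $O(H)$ sensors in $R$ calls. Factor DMs need $e^{\Omega(R)}$ calls. With polynomially many calls and between order $H$ and $o(RH/\log R)$ sensors, every factor sampler has $\varepsilon_{\rm TV}=1-o(1)$. No complexity assumption is used.

▶ *Sharp sensor–query threshold.* For the same priors, without noise and for $\log R\ll\log Q\ll R$, the necessary and sufficient number of sensors is $(1+o(1))RH/\log Q$.

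▶ *General priors.* With factors bounded by one and SLF entropy at most $H$, $O(RH/\epsilon^2)$ noiseless sensors and polynomially many calls give mean squared error $\epsilon^2R$. Under a spectral-norm condition on the PSDs, the $\log Q$ saving is also available.

**Notation:** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard Gaussian measure is $\gamma$, and $\gamma_b$ is $\gamma$ conditioned on all coordinates lying in $[-b,b]$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $R\to\infty$, and $x\ll y$ means $x/y\to0$.

## II. Background

### A. Problem Statement

Index the spatial grid by $[n]$, where $n=IJ$. The unfolded tensor and its measurements are
$$X=\sum_{r=1}^Rc_rs_r^\top=CS\in\mathbb R^{K\times n},\qquad Y=X_\Omega+W .$$
The SLFs $s_r$ have a common law $\pi$, the PSDs $c_r$ have another common law, and all factors are independent. The subscript $\Omega$ selects $N$ sensor locations, chosen independently of the priors and factors. The entries of $W$ are independent $\mathcal N(0,\sigma^2)$. The error of an estimate is
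$${\rm MSE}=\|\hat X-X\|_F^2/(nK).$$

### B. Access to Diffusion Models

For a compactly supported law $p$ and $\lambda>0$, define the denoiser
$$D_p(z,\lambda)=\frac{\mathbb E_{u\sim p}\big[u\,e^{\langle z,u\rangle-\lambda\|u\|^2/2}\big]}{\mathbb E_{u\sim p}\big[e^{\langle z,u\rangle-\lambda\|u\|^2/2}\big]}.$$
By Tweedie's formula, evaluating the score at $x$ and noise level $\bar\alpha$ is equivalent to evaluating $D_p$ at $z=\sqrt{\bar\alpha}\,x/(1-\bar\alpha)$ and $\lambda=\bar\alpha/(1-\bar\alpha)$.

**Definition 1.** A *factor algorithm* receives $Y$, $\Omega$, all problem parameters and the entire PSD prior. It accesses $\pi$ through $Q$ adaptive calls, each returning $D_\pi(z,\lambda)$ and its Jacobian in $z$ exactly. A *joint algorithm* instead calls the denoiser of $c_1s_1^\top$, or that of $X$. Both may use randomness and unlimited computation.

`FactorDPS` with $T$ steps and exact scores is a factor algorithm with $Q=RT$. The Jacobian covers its backpropagation through the score.

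### C. Existing Limits of Diffusion-Based Inference

Posterior sampling for known linear measurements is hard under cryptographic or complexity assumptions [6]–[8]. Linear tilts of a DM are tractable [8], and convex tilts of rank $k$ can be sampled in time exponential in $k$ [9]. These works do not compare separate and joint models.

The closest lower-bound method is that of Xun and Price [10] for unconditional sampling, later sharpened in [11]. They use random codebooks and compare an algorithm with its run on a null oracle. We borrow both ideas. Their oracle hides information in the permitted score error. Ours has no error, so an algorithm can subtract nearly equal replies to expose arbitrarily small terms. Ruling this out is the main part of our proof.

## III. Proposed Construction

**Assumption 1.** For a fixed constant $a$, $R\to\infty$ with
$$R\le K\le H,\qquad H\ge R^2,\qquad RH\le n\le R^a,$$
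and $M=e^H$ is an integer.

Set $b=3\log^2R$ and choose $\mu\in\{0,b\}$. Draw atoms $f_1,\dots,f_M\in\mathbb R^n$ from $\gamma_b$. Draw weights $w_1,\dots,w_M$ from $\mathcal N(1,H^{-4})$ conditioned on $|w_i-1|\le1/H$. All draws are independent. The priors are
$$s=\mu\mathbf 1+f_i\ \text{ with probability }\ \frac{w_i}{\sum_jw_j},\qquad c-\mu\mathbf 1\sim\gamma_b\ \text{ on }\mathbb R^K.\tag{1}$$

The SLF entropy is $H-o(1)$, and Assumptions 1–2 of [1] hold. For $\mu=b$, all factors are nonnegative. The PSDs are almost surely linearly independent.

Probabilities below include the draw of $\pi$. An algorithm may know the construction, but not the realized atoms and weights. For scale, the constant guess $R\mu^2$ has expected MSE $(1+o(1))R(1+2\mu^2)$.

The construction exploits the rotational ambiguity of Gaussian sources [12]. The sensors reveal the span of the active SLFs, but not their directions within it. The best of $Q$ unit vectors in that span has inner product about $\sqrt{2N\log Q/R}$ with an active atom. It competes with unused atoms, whose inner products reach $\sqrt{2H}$. This suggests the threshold $N\log Q=RH$.

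## IV. Recoverability With Joint and Factor Models

Theorems 1–3 and Corollary 1 concern the priors (1) under Assumption 1, for either value of $\mu$. All proofs are in the appendices.

### A. Joint Model and Perfect Sampler Case

**Theorem 1.** There is an absolute constant $A_0\ge1$ with the following property. If $N\ge A_0H$ and $\sigma^2\le R$, a joint algorithm with $R$ calls achieves ${\rm MSE}\le\log^5R$ w.h.p. An exact posterior sample achieves ${\rm MSE}\le4\log^5R$ w.h.p.

Thus, for these priors, a perfect sampler needs no factor $R$ in its sensor count.

### B. Factor Model Case

**Theorem 2.** Fix $\eta\in(0,1)$ and let $A=5a+12$. Suppose that $N\ge R\log R$ and
$$N(\log Q+A\log R)\le(1-\eta)RH.\tag{2}$$
For any $\sigma\ge0$, every factor algorithm with $Q$ calls has, w.h.p.,
$${\rm MSE}\ge(1-o(1))R(1+\mu^2).$$

Such an algorithm improves on the constant guess by at most a factor $2+o(1)$. By averaging, each algorithm fails in this way on some fixed prior.

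**Corollary 1.** Suppose that $N\ge A_0H$, $\sigma^2\le R$ and (2) holds. The expected TV distance between the posterior and the conditional output law of any factor algorithm is $1-o(1)$. In particular, this holds when

1. $N=\lceil A_0H\rceil$ and $Q\le e^{R/(4A_0)}$; or
2. $A_0H\le N\ll RH/\log R$ and $Q$ is polynomial in $R$.

Hence no better likelihood approximation or step schedule can make $\varepsilon_{\rm TV}$ in [1, Theorem 2] small for all admissible priors at polynomial cost.

**Remark 1.** Theorem 2 is proved for stronger calls, whose exponent may contain an additional term $-\lambda'\|s_\Omega\|^2/2$. For $\sigma>0$, these give the exact posterior score of one SLF given $Y$ and any proposed values of the other factors. The obstruction therefore remains when single-emitter inpainting is solved exactly.

### C. Sharpness of the Sensor Count

**Theorem 3.** Fix $\eta>0$. If $\sigma=0$, $\log R\ll\log Q\ll R$ and $N\log Q\ge(1+\eta)RH$, a factor algorithm with $Q$ calls achieves ${\rm MSE}=o(1)$ w.h.p.

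Theorems 2 and 3 determine the threshold, including its constant. The next result does not use Assumption 1.

**Theorem 4.** Let $\pi$ be any finitely supported law on $[-1,1]^n$ with Shannon entropy at most $H$, and let $C$ be any unknown matrix with entries in $[-1,1]$. For an integer $1\le q\le\min\{K,\sqrt H\}$, split the bands into $\lceil K/q\rceil$ groups of size at most $q$. Suppose that each corresponding submatrix of $C$ has squared spectral norm at most $\Lambda R$, with $\Lambda\ge1$ known. Place the sensors independently and uniformly, with independent noise. For any $\alpha\in(0,1]$, a factor algorithm with at most $2^qNK$ calls achieves
$$\mathbb E\,{\rm MSE}\le\frac{36\Lambda R^2H}{\alpha qN}+\alpha\sigma^2 .$$

For $q=1$, the condition always holds with $\Lambda=1$. So $O(RH/\epsilon^2)$ noiseless sensors and $NK$ calls give error $\epsilon^2R$. After rescaling (1) to $[-1,1]$, Theorem 2 requires order $RH/\log R$ sensors for polynomial $Q$ and a suitable $\epsilon=1/{\rm polylog}\,R$. At that accuracy the two bounds agree up to polylogarithmic factors.

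For $\mu=0$, the rescaled PSDs satisfy the condition with $\Lambda=1$ w.h.p. for any $q\le R$. The agreement then extends to $\log R\ll\log Q\ll R$.

**Remark 2.** The results have limitations. The priors (1) are random codebooks and do not model propagation, so they do not contradict the experiments in [1]. The lower bound does not cover algorithms that inspect network weights. The upper bounds use exact scores, including at atypical inputs, and do not address the cost of training a joint DM.

## V. Conclusion

Separate DMs can describe a factored prior exactly and still be exponentially weaker for black-box inference than one joint DM. For the constructed priors, a perfect sampler removes the factor $R$ from the sensor count, while polynomially many factor-score calls can save at most a logarithmic factor. An efficient guarantee for `FactorDPS` at the statistical limit must therefore use more than independence and boundedness.

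## Appendix A. Preliminaries

We use Gaussian concentration and the following bound [17]. For $k\le\ell$, the singular values of a $k\times\ell$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt\ell$, except with probability $2e^{-t^2/2}$.

Write $S=\mu\mathbf 1\mathbf 1^\top+G$ and $C=\mu\mathbf 1\mathbf 1^\top+\Gamma$. Call the rows $g_r$ of $G$ *active* and the other atoms *decoys*.

**Fact 1.** Up to TV distance $o(1)$, the construction consists of the following independent objects:

- standard Gaussian matrices $G$ and $\Gamma$;
- active weights $w'_r\in[0,2]$;
- $M'=M-R$ decoys $f_i\sim\gamma_b$, with untruncated weights $w_i\sim\mathcal N(1,H^{-4})$.

*Proof.* Making the active indices uniform and distinct costs at most $2R/H+R^2/M$. Removing the truncation of $G$ and $\Gamma$ costs at most $2R(n+K)e^{-b^2/2}$. Removing that of the decoy weights costs at most $2Me^{-H^2/2}$. ∎

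Let $U$ be a subspace independent of the decoys, with orthogonal projector $\Pi_U$. Since $\gamma_b\le2\gamma$, a union bound gives, w.h.p.,
$$\max_i\|\Pi_Uf_i\|\le\sqrt{\dim U}+\sqrt{2(H+\log R)}.\tag{3}$$

**Fact 2.** Suppose that $\langle z,\cdot\rangle$ has a unique maximizer $u^*$ on the compact support of $p$. If $z_t\to z$ as $t\to\infty$, then $D_p(tz_t,1)\to u^*$.

*Proof.* Outside any neighborhood of $u^*$, the objective is lower by a fixed margin than on some smaller neighborhood, which has positive mass. ∎

The maximizer is unique for almost every $z$, because the support function is differentiable almost everywhere. An arbitrarily small random perturbation of each query therefore ensures uniqueness.

Appendices C and D describe algorithms that use exact maximizers. On their success events, all comparisons are strict, and queries and outputs are continuous in earlier replies. By Fact 2 and dominated convergence, one sufficiently large $t$ implements them by denoiser calls, with arbitrarily small changes in error and success probability.

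## Appendix B. Proof of Theorem 2

### A. Main Proof

Work in the model of Fact 1. Strengthen the oracle so that a call chooses $(z,\lambda,\lambda')$ and receives
$$L(h)=\sum_{i=1}^{M'}w_ih(f_i)+\sum_{r=1}^Rw'_rh(g_r)$$
for every function
$$h(f)=P(f)\exp\big(\langle z,f\rangle-\lambda\|f\|^2-\lambda'\|f_\Omega\|^2\big)\tag{4}$$
with $P$ a monomial of degree at most two. Such a call simulates one from Definition 1 or Remark 1, since the offset $\mu$ is absorbed into $z$.

The *null run* uses the same $Y$ but receives $L_0(h)=\sum_iw_ih(f_i)$. Let $V$ be the span of the functions it queries. We will show that, w.h.p.,
$$h(g_r)^2\le e^{-\eta H/3}\sum_ih(f_i)^2\qquad\text{for all }h\in V,\ r\in[R].\tag{5}$$

**Step 1: A hidden rotation.** Let $O$ be uniform among the $R\times R$ orthogonal matrices fixing $\mathbf 1$. We may generate $G=OG_0$ and $\Gamma=\Gamma_0O^\top$ from independent standard Gaussian matrices $G_0,\Gamma_0$. Then
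$$CS=(\mu\mathbf 1\mathbf 1^\top+\Gamma_0)(\mu\mathbf 1\mathbf 1^\top+G_0).$$
Let $\mathcal F$ be generated by $\Omega$, $\Gamma_0$, $(G_0)_\Omega$, $W$, the decoys, their weights and the algorithm's randomness. The null run is determined by $\mathcal F$. Given $\mathcal F$, the matrices $O$ and $(G_0)_{\Omega^c}$ retain their original law.

**Step 2: Comparing an active atom with a fresh one.** Lemma 1 below gives, w.h.p., an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_p$ determined by $\mathcal F$. Each $E_j$ lies in $\mathbb R^\Omega$ or $\mathbb R^{\Omega^c}$, so every exponential in (4) factors over the $E_j$. Hence
$$V\subseteq V_1\otimes\dots\otimes V_p,\qquad\dim V_j\le d:=Q(n+1)^2 .$$
Here $V_j$ is spanned by the $Q$ exponential factors on $E_j$, multiplied by polynomials of degree at most two.

Let $\gamma_j$ be the standard Gaussian on $E_j$, and let $\rho_j$ be $\gamma_j$ conditioned on $\|u\|_\infty\le\log R$. The excluded event has probability at most $2ne^{-\log^2R/2}$. By Lemma 1(ii), the product $\rho$ of the $\rho_j$ is supported on $[-b,b]^n$. Consequently $\rho\le2^p\gamma_b$.

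Apply Lemma 2 with $m=\lceil QR^{5a+11}\rceil$. Its exceptional sets $\mathbb B_j$ are determined by $\mathcal F$. By Lemma 1(iii), the probability that $\Pi_{E_j}g_r\in\mathbb B_j$ for some $r,j$ is at most
$$Rp\Big[R^{a+9}\Big(\frac{4pd}{m}+2ne^{-\log^2R/2}\Big)+R^{-a-2}\Big]=O(1/R),$$
where we used $p\le n\le R^a$. Also, Lemma 1(i) and (2) give $p\log(2m)\le(1-\eta/2)H$ for large $R$. Thus, w.h.p., for every $r$ and every $h\in V$ with $h(g_r)=1$,
$$\mathbb E_{\gamma_b}\min\{h^2,1\}\ge\tfrac12(2m)^{-p}\ge\tfrac12e^{-(1-\eta/2)H}.\tag{6}$$

**Step 3: Passing to the actual decoys.** Since $V$ depends on the decoys, we need a uniform bound. Let $\mathcal H$ contain all sums of $Q$ functions (4), with arbitrary quadratic polynomials $P$. We use two published results.

- A family of sets with $k$ real parameters, whose membership is decided by $t$ arithmetic operations, comparisons and exponentiations, has VC dimension $O(k^2t^2)$. This is the Karpinski–Macintyre bound [18, Theorem 8.14].
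- Take $M'$ independent samples and a family of VC dimension $v$. With probability at least $1-\delta$, every set's probability $P$ and empirical frequency $\hat P$ satisfy $P-\hat P\le2\sqrt{P\kappa/M'}$, where $\kappa=v\log(2M'+1)+\log(4/\delta)$ [19, Theorem 5.1]. In particular, $M'\hat P\ge M'P/2-2\kappa$.

The sets $\{h^2>t\}$ with $h\in\mathcal H$ therefore have VC dimension $(Qn)^{O(1)}$. This is $e^{o(H)}$, because (2) and $N\ge R\log R$ imply $\log Q\le H/\log R$. Take $\delta=1/R$ and integrate over $t\in[0,1]$. W.h.p., for all $h\in\mathcal H$,
$$\sum_ih(f_i)^2\ge\frac{M'}2\,\mathbb E_{\gamma_b}\min\{h^2,1\}-e^{o(H)}.$$
Since $V\subseteq\mathcal H$, combining this with (6) and rescaling $h$ proves (5).

**Step 4: The two runs are indistinguishable.** By (5), every $h\in V$ satisfies
$$|L(h)-L_0(h)|\le\delta_0\,\|(h(f_i))_i\|,\qquad\delta_0=2Re^{-\eta H/6}.$$
So $L-L_0$ is a well-defined linear functional of the vector $(h(f_i))_i$, of norm at most $\delta_0$. Hence there is $\xi\in\mathbb R^{M'}$ with $\|\xi\|\le\delta_0$ and $L(h)-L_0(h)=\sum_i\xi_ih(f_i)$ on $V$.

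Condition on everything except the decoy weights, apply Lemma 3 with $\tau=H^{-2}$, and average. The laws of $(X,\hat X)$ in the two runs are within TV distance $o(1)+\delta_0H^2/2=o(1)$.

**Step 5: The null run fails.** In the null run, $(\hat X,C)$ is independent of $G_{\Omega^c}$. By Anderson's inequality, a centered Gaussian gives no more mass to a shifted ball than to the centered one. Thus, given $(\hat X,C)$, the error $\|\hat X-X\|_F^2$ stochastically dominates $\|CG_{\Omega^c}\|_F^2$.

The latter is a sum of $n-N$ independent terms with mean $\|C\|_F^2$ and variance at most $2\|C\|_F^4$. By (2), $N=o(n)$. Moreover, $\|C\|_F^2=(1+o(1))KR(1+\mu^2)$ w.h.p. Chebyshev's inequality and Step 4 finish the proof. ∎

### B. Splitting Into Nearly Gaussian Blocks

Given $\mathcal F$, the observed part of an active atom lies in a known affine space of dimension $R-1$. Nevertheless, it splits into about $N/R$ blocks, each comparable to a standard Gaussian. The splitting adapts the spectral tetris construction of fusion frames [15].

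**Lemma 1.** Let $R\log R\le N<n$. W.h.p., there is an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_p$, determined by $(G_0)_\Omega$ and with $E_p=\mathbb R^{\Omega^c}$, such that:

(i) $p\le(1+o(1))N/R$;

(ii) each coordinate belongs to the support of at most $3\log R$ subspaces;

(iii) for all $r,j$ and Borel sets $\mathbb B\subseteq E_j$,
$$\Pr(\Pi_{E_j}g_r\in\mathbb B\mid\mathcal F)\le R^{a+9}\gamma_j(\mathbb B)+R^{-a-2}.$$

*Proof.* On $E_p$ the conditional law is exactly $\gamma_p$. Partition $\Omega$ into groups with sizes between $\lceil R\log R\rceil$ and $2\lceil R\log R\rceil$. Fix a group of size $\ell$, restrict all vectors to it, and put $k=R-1$.

The vector $O^\top e_r$ equals $\mathbf 1/R$ plus a uniform vector of length $\sqrt{k/R}$ in $\mathbf 1^\perp$. Let $B$ be the $k\times\ell$ standard Gaussian matrix formed by the components of $G_0$ along a fixed orthonormal basis of $\mathbf 1^\perp$. Then
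$$g_r=v_0+Tv,\qquad v_0=G_0^\top\mathbf 1/R,\qquad T=\sqrt\ell\,B^\top/\|B\|_F .$$
Given $\mathcal F$, the vector $v$ is uniform on the sphere in $\mathbb R^k$ of squared radius $t_0=k\|B\|_F^2/(R\ell)$.

Except with probability $e^{-\Omega(R)}$, we have $\|v_0\|^2\le5\log R$ and $|t_0-k|\le\sqrt k$, and the eigenvalues $d_1,\dots,d_k$ of $T^\top T$ are $(1+o(1))\ell/k$. These bounds hold for all groups w.h.p. Note that $d_i\ge3$ and $\sum_id_i=\ell$.

*Constructing the subspaces.* We write $T^\top T$ as a sum of matrices $uu^\top$ with $\|u\|=1$, using few orthonormal families. Work in its eigenbasis. For $i<k$, let $\psi_i$ be the fractional part of $d_1+\dots+d_i$, and set
$$u_{i,\pm}=\sqrt{(1+\psi_i)/2}\;e_i\pm\sqrt{(1-\psi_i)/2}\;e_{i+1}.$$
Sorting by sign and by the parity of $i$ gives four orthonormal families, each of size at most $k/2$. The sum of their outer products is diagonal. Its $i$th entry lies in $(0,3)$ and is congruent to $d_i$ modulo one; for $i=k$ this uses that $\ell$ is an integer.

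The remainder is therefore ${\rm diag}(m_1,\dots,m_k)$ with integers $0\le m_i\le d_i$. List $m_1$ copies of $e_1$, then $m_2$ copies of $e_2$, and so on. Deal this list cyclically into
$$p_0=\big\lceil\max\{\textstyle\max_id_i,\ \ell/(k-2)\}\big\rceil$$
families. Each has at most $k-2$ members and no repetitions, so it is orthonormal.

Taking traces shows that there are exactly $\ell$ vectors in total. Stack them as the rows of $T'$. Since $T'^\top T'=T^\top T$, we have $T=UT'$ for an orthogonal $\ell\times\ell$ matrix $U$. For each family, let $E_j$ be spanned by the corresponding columns of $U$. The group contributes at most $p_0+4=(1+o(1))\ell/R$ subspaces. This proves (i) and (ii).

*Comparing with a Gaussian.* The coordinates of $\Pi_{E_j}Tv$ are the inner products of $v$ with $k'\le k-2$ orthonormal vectors. Let $\chi_i$ be the chi-square density with $i$ degrees of freedom. The density of these coordinates relative to $\gamma_j$, at $u$, is
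$$\chi_{k-k'}(t_0-\|u\|^2)/\chi_k(t_0).$$
The numerator is at most $1/2$, and the denominator is of order $k^{-1/2}$ by Stirling's formula. So the ratio is at most $R$ for large $R$.

It remains to add the shift $s=\Pi_{E_j}v_0$. Under $\mathcal N(s,I)$, we have $\langle u,s\rangle\le\|s\|^2+x\|s\|$ except with probability $e^{-x^2/2}$. On that event, the density relative to $\gamma_j$ is at most $e^{\|s\|^2+x^2/2}$. Hence
$$\gamma_j(\mathbb B-s)\le e^{\|s\|^2+x^2/2}\gamma_j(\mathbb B)+e^{-x^2/2}.$$
Taking $x^2/2=(a+3)\log R$ and multiplying by $R$ proves (iii). ∎

### C. Domination in Tensor Product Spaces

The next lemma constrains each block separately, so the dependence between the blocks of $g_r$ is harmless.

**Lemma 2.** For $j\in[p]$, let $\rho_j$ be a probability measure on $E_j$, and let $V_j$ be a space of measurable functions on $E_j$ of dimension at most $d$. Put $\rho=\bigotimes_j\rho_j$. For each integer $m\ge1$, there are sets $\mathbb B_j$ with $\rho_j(\mathbb B_j)\le4pd/m$ and the following property. If $\Pi_{E_j}g\notin\mathbb B_j$ for all $j$, then every $h\in\bigotimes_jV_j$ with $h(g)=1$ satisfies
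$$\mathbb E_\rho\min\{h^2,1\}\ge\tfrac12m^{-p}.$$

*Proof.* Say that $u_1,\dots,u_m$ *cover* $u_0$ if $\phi(u_0)^2\le\sum_{l=1}^m\phi(u_l)^2$ for all $\phi\in V_j$. Given $m+1$ points, let $\Pi$ project onto $\{(\phi(u_l))_{l=0}^m:\phi\in V_j\}$. Then $\phi(u_l)^2\le\Pi_{ll}\sum_{i=0}^m\phi(u_i)^2$. So $u_l$ is covered by the other points whenever $\Pi_{ll}\le1/2$.

Since ${\rm tr}\,\Pi\le d$, at most $2d$ points are not covered. By exchangeability, $m$ independent draws from $\rho_j$ fail to cover a further draw with probability at most $2d/m$. Let $\mathbb B_j$ contain the points that $m$ draws fail to cover with probability above $1/(2p)$. Markov's inequality bounds its measure as claimed.

Now draw $m$ points in each block, independently. With probability at least $1/2$, every block of $g$ is covered. Fixing all but the $j$th argument of $h$ gives an element of $V_j$. Applying the covering inequality one block at a time therefore yields
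$$1=h(g)^2\le\sum_{l_1,\dots,l_p}h(u_{1,l_1}+\dots+u_{p,l_p})^2 .$$
The sum stays at least one when each term is capped at one. Each of the $m^p$ arguments has law $\rho$. Taking expectations proves the claim. ∎

### D. Hiding Exact Replies in the Weights

The following argument uses sequential Gaussian conditioning, as in lower bounds for matrix–vector queries [16].

**Lemma 3.** Let $w\sim\mathcal N(\mathbf 1,\tau^2I)$. Consider finitely many rounds, in which $(a_j,\beta_j)$ is a function of the earlier replies. The null reply is $\langle a_j,w\rangle$ and the true reply is $\langle a_j,w\rangle+\beta_j$. Call a list of queries *good* if some $\xi$ with $\|\xi\|\le\delta_0$ satisfies $\langle a_j,\xi\rangle=\beta_j$ throughout. The TV distance between the two transcripts is at most
$$\Pr{}_{\rm null}(\text{the full list is not good})+\delta_0/(2\tau).$$

*Proof.* Stop each run before answering the first query that makes its list not good. For an answered query, write $a_j=\sum_{i<j}\alpha_ia_i+a_j^\perp$, with $a_j^\perp$ orthogonal to the earlier queries. Given the same earlier replies $y_i$, the next null and true replies are
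$$\sum_{i<j}\alpha_iy_i+\langle a_j^\perp,w\rangle\qquad\text{and}\qquad\sum_{i<j}\alpha_iy_i+\langle a_j^\perp,w+\xi\rangle,$$
where $\xi$ is any solution of the first $j$ equations. In both runs, $\langle a_j^\perp,w\rangle$ has conditional law $\mathcal N(\langle a_j^\perp,\mathbf 1\rangle,\tau^2\|a_j^\perp\|^2)$.

The conditional Kullback–Leibler divergence is thus $\langle a_j^\perp,\xi\rangle^2/(2\tau^2\|a_j^\perp\|^2)$, or zero if $a_j^\perp=0$. Along each stopped transcript, one $\xi$ of norm at most $\delta_0$ serves all answered queries. The $a_j^\perp$ are orthogonal, so these divergences sum to at most $\delta_0^2/(2\tau^2)$.

By the chain rule and Pinsker's inequality, the stopped transcripts are within TV distance $\delta_0/(2\tau)$. Splitting any event according to whether the full list is good gives the result. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

The joint denoiser implements simultaneous orthogonal matching pursuit [13]. Let $P_k=I-\mathbf 1\mathbf 1^\top/k$. Define $\bar G=G_\Omega P_N$, with rows $\bar g_r$, and $\bar\Gamma=P_K\Gamma$. Then
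$$Z:=P_KYP_N=\bar\Gamma\bar G+P_KWP_N .$$
Since $\sigma^2\le R\le K\le N$, the following hold w.h.p.:

- the eigenvalues of $\bar G\bar G^\top$ are $N+O(\sqrt{NR})$;
- $\|\bar\Gamma\|=O(\sqrt K)$, and each column of $\bar\Gamma$ has $\ell_1$ norm at least $K/2$;
- $\|Z\|=O(\sqrt{KN})$, and $W$ has norm $O(\sqrt{RK})$ on the row space of $\bar G$.

Suppose that the SLFs indexed by $\mathbb T\subsetneq[R]$ are known up to scale. Let $\Pi$ project onto the orthogonal complement of $\{\bar g_r:r\in\mathbb T\}$. Use one call to maximize $c^\top Z\Pi s_\Omega$ over the support of $cs^\top$. For the denoiser of $X$, the maximizer is $R$ times the same matrix.

The rows and columns of $Z\Pi$ sum to zero. So for $s=\mu\mathbf 1+f$, the maximum over $c$ is $b\|Z\Pi f_\Omega\|_1$. This is zero for the atoms already found.

For every $\mathbb T$, the rows of $Z\Pi$ lie in the span of the rows of $\bar G$ and $WP_N$, which has dimension at most $2H$. By (3), every decoy satisfies
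$$\|Z\Pi f_\Omega\|_1\le\sqrt K\,\|Z\|\,O(\sqrt H)=O(K\sqrt{NH}).$$

For $r\notin\mathbb T$, the vector $\bar G\Pi\bar g_r$ is a column of a Schur complement of $\bar G\bar G^\top$, padded with zeros. That complement also has eigenvalues $N+O(\sqrt{NR})$, so $\|\bar G\Pi\bar g_r-Ne_r\|=O(\sqrt{NR})$. Moreover, $\Pi\bar g_r$ lies in the row space of $\bar G$ and has norm $O(\sqrt N)$. Hence
$$\|Z\Pi\bar g_r\|_1\ge NK/2-O(K\sqrt{NR}).$$
For large $A_0$, the reply is therefore a nonzero matrix $cs_r^\top$ with $r\notin\mathbb T$. Its leading right singular vector reveals a new SLF up to scale.

After $R$ calls, the row space of $S$ is known. Output $\hat X=YS_\Omega^\dagger S=X+WS_\Omega^\dagger S$, which depends on $S$ only through that space. We have $S_\Omega S_\Omega^\top\succeq\bar G\bar G^\top\succeq(N/2)I$ and $\|S\|_F^2\le4b^2Rn$. Thus
$$\frac{\mathbb E_W\|WS_\Omega^\dagger S\|_F^2}{nK}\le\frac{8\sigma^2b^2R}{N}=O(\log^4R).$$
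Markov's inequality proves the first claim.

For the second, we use the exchangeability argument of [5]. If $\tilde X$ is a posterior sample given $(\pi,\Omega,Y)$, then $(\tilde X,\hat X)$ and $(X,\hat X)$ have the same law. So $X$ and $\tilde X$ both lie w.h.p. in the Frobenius ball of radius $\sqrt{nK\log^5R}$ around $\hat X$. The triangle inequality proves Theorem 1.

Under (2), Theorem 2 shows that a factor algorithm's output lies outside this ball w.h.p. The ball has expected posterior mass $1-o(1)$, which proves Corollary 1. Both listed cases satisfy (2) with $\eta=1/2$. ∎

## Appendix D. Proof of Theorem 3

Put $q=\log Q$. Since $C$ has rank $R$, the row space $U$ of $YP_N$ equals that of $\bar G=G_\Omega P_N$. Draw $Q$ independent standard Gaussian vectors $z\in U$, and for each one maximize $\langle z,s_\Omega\rangle$ over the support of $\pi$. Keep a reply $s$ if ${\rm dist}(P_Ns_\Omega,U)<1$, unless it is within distance one of a reply already kept.

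*No decoy is kept.* Its component orthogonal to $U$ and $\mathbf 1$ has dimension $N-R-1\ge H$. This component has norm at most two with probability below $e^{-2H}$, for large $H$. A union bound covers all decoys.

*Every active SLF is found.* Write $\bar G=(\bar G\bar G^\top)^{1/2}F$, where $F$ has orthonormal rows. Then $\zeta=Fz$ is standard Gaussian in $\mathbb R^R$. W.h.p., the singular value bound gives $\|\bar Gz-\sqrt N\zeta\|=O(\sqrt R)\|\zeta\|$ for all $z\in U$.

Fix $\delta>0$ with $(1-\delta)(1+\eta)>1$, and fix $r$. Consider the event
$$\sqrt{2(1-\delta)q}\le\zeta_r\le\sqrt{2q},\qquad\max_{j\ne r}|\zeta_j|\le2\sqrt{\log R},\qquad\sum_{j\ne r}\zeta_j^2\le R+R^{2/3}.$$
It has probability $e^{-(1-\delta+o(1))q}$. So, w.h.p., it occurs in some trial for every $r$. In that trial $\|z\|^2\le(1+o(1))R$, and
$$\langle z,\bar g_r\rangle\ge(1-o(1))\sqrt{2(1-\delta)qN}.$$
The other active atoms score $O(\sqrt{N\log R}+R)=o(\sqrt{qN})$. By (3), every decoy scores at most $(1+o(1))\sqrt{2RH}$. The offset contributes nothing because $z\perp\mathbf 1$. Hence $s_r$ is the maximizer.

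Distinct active SLFs are at distance at least $\sqrt N$, so the kept replies are exactly the rows of $S$. The output $YS_\Omega^\dagger S$ equals $X$. ∎

## Appendix E. Proof of Theorem 4

We use a two-level form of exponentiated gradient regression [14]. Recall the exponential-weights inequality, which follows by applying Hoeffding's lemma to successive normalizing constants. If $p_t\propto p_1\exp(\beta\sum_{j<t}\phi_j)$ on a finite set and $|\phi_t|\le L_t$, then every element $i$ satisfies
$$\sum_t\big(\phi_t(i)-\mathbb E_{p_t}\phi_t\big)\le\frac{\log(1/p_1(i))}{\beta}+\frac\beta2\sum_tL_t^2.\tag{7}$$

Restrict $C$ to one group of $k\le q$ bands. Let $m(x)=\sum_rc_rs_r(x)$, and let $y_t$ be the reading of sensor $t$ at location $x_t$. Set $\beta=\alpha/(3\Lambda R)$. For $\theta\in\{\pm1\}^k$, define recursively
$$u_{t,\theta}=D_\pi\Big(\beta\sum_{j<t}\langle\theta,\varepsilon_j\rangle e_{x_j},\ \frac1n\Big),\qquad p_t(\theta)\propto\exp\Big(\frac\beta k\sum_{j<t}\langle\theta,\varepsilon_j\rangle u_{j,\theta}(x_j)\Big),$$
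$$\hat m_t(x)=R\sum_\theta p_t(\theta)\,\theta\,u_{t,\theta}(x),\qquad\varepsilon_t=y_t-\hat m_t(x_t).$$
Output the average of $\hat m_1,\dots,\hat m_N$. This takes $2^kN$ calls.

For fixed $\theta$, the vector $u_{t,\theta}$ is the mean of exponential weights on SLFs, whose initial masses are at least $e^{-1/2}\pi(s)$. Apply (7) to these weights with rate $\beta$. Apply it also to $p_t$ with rate $\beta/k$, using $\|\varepsilon_t\|_1^2\le k\|\varepsilon_t\|^2$. Adding the two bounds gives, for all $s$ in the support and all $\theta$,
$$\sum_t\Big\langle\theta s(x_t)-\frac{\hat m_t(x_t)}R,\ \varepsilon_t\Big\rangle\le\frac{\log(1/\pi(s))+\frac12+k^2}{\beta}+\frac\beta2\sum_t\big(\langle\theta,\varepsilon_t\rangle^2+\|\varepsilon_t\|^2\big).$$

Average this over a uniform $r$, taking $s=s_r$ and giving $\theta$ independent coordinates with mean $c_r$. The average of $\theta s(x)$ is $m(x)/R$. The average of $\langle\theta,\varepsilon\rangle^2$ is at most
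$$\|C^\top\varepsilon\|^2/R+\|\varepsilon\|^2\le(\Lambda+1)\|\varepsilon\|^2 .$$

Let $\Delta=\sum_t\mathbb E\|m(x_t)-\hat m_t(x_t)\|^2$. The current noise is independent of the prediction, and $\mathbb E\log(1/\pi(s_r))\le H$. Therefore
$$\frac\Delta R\le\frac{3H}\beta+\frac{3\Lambda\beta}2(\Delta+Nk\sigma^2),$$
which gives $\Delta\le18\Lambda R^2H/\alpha+\alpha Nk\sigma^2$.

Each $x_t$ is uniform and independent of $(m,\hat m_t)$. By convexity, the output's expected squared error per location is at most $\Delta/N$. Sum over the at most $2K/q$ groups and divide by $K$. ∎
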